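# Competition Computes Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Several experts predict the same real-valued label, and each point goes to whoever comes closest. Ben-Porat and Tennenholtz showed how one expert can best respond to the others, and asked what happens when all of them do. We show that, when labels have a conditional density, a large market of such experts performs maximum likelihood estimation. For any class of predictors, whether or not it fits the data, the distribution of predictions in symmetric equilibrium approaches a mixture of predictors under which the labels are most likely. Every other equilibrium, including the outcome of no-regret learning, comes within one bit of this optimum, and one bit is tight. We give a dimension-free bound for finite markets, and show that the conclusions persist when the players see only a sample whose size is near-linear in their number. We also prove that linear experts have an exact mixed equilibrium for every number of players, and determine how much accuracy users can lose to competition.

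## 1 Introduction

A regression algorithm is usually judged alone, by the size of its errors. A commercial predictor is judged next to its rivals, and it keeps a user by being closer to the truth than they are. Ben-Porat and Tennenholtz [1] turned this observation into a learning task. They showed how an entrant can learn a best response to an incumbent, and that least squares loses most of the points to such an entrant. They named the simultaneous game, in which every expert is strategic, as the main direction left open.

Suppose that $N$ websites estimate apartment prices, each using a linear function of the apartment's features. None of them cares how wrong it is on a sale that it loses. The websites therefore spread out, and every apartment receives a cloud of $N$ estimates. This cloud cannot in general match the true distribution of the price. For instance, its mean is linear in the features, while the mean price need not be. A website that moves its line to gain small apartments also moves it on large ones, so the market has to settle on a compromise.

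This raises three problems:

1. Does the game have an equilibrium?
2. Which compromise does it select, and can the players reach it from a sample?
3. How much accuracy do users lose, compared with $N$ experts who cooperate?

Our main result answers the second problem: *the market selects the compromise of maximum likelihood*. This happens although no player reports a probability and no logarithm appears in any payoff.

The intuition is short. Suppose that the predictions at an instance $x$ are scattered independently with density $q(x,\cdot)$. A prediction at $y$ then wins an interval of labels of length about $1/(Nq(x,y))$. An entrant whose predictions have density $q'$ earns about $\frac1N\mathbb E[q'/q]$. In equilibrium this is at most $1/N$. The condition $\mathbb E[q'/q]\le 1$ for all feasible $q'$ says precisely that $q$ maximizes $\mathbb E\log q$.

This calculation is not a proof. Equilibrium strategies change with $N$, need not have densities, and may have structure at the scale $1/N$ on which points are won. Indeed, its conclusion is false for some equilibria. We determine exactly how much such structure can cost.

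**Our contribution.** First, for an arbitrary class of predictors, we prove that symmetric equilibria maximize likelihood in the limit, and that all equilibria do so up to a tight loss of one bit. We also give versions for finite markets and for players who learn from samples. Second, we prove that a symmetric mixed equilibrium exists for every $N\ge2$ and in every dimension. This settles the existence question of [1], in mixed strategies, for continuous labels. Third, we show that competition raises the geometric mean of the users' errors by an asymptotic factor of at most $2$, and at most $e^{1-\gamma}\approx1.53$ in symmetric equilibrium, where $\gamma$ is Euler's constant. Both factors are tight.

### 1.1 Related work

Ben-Porat and Tennenholtz [2] later studied users who accept any prediction within a tolerance, which yields a potential game. For the closest-prediction rule considered here, they showed that pure equilibria need not exist. Competition between classifiers is studied in [5, 9]. The equilibrium formulas of [9] concern players who can label each instance separately.

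Without features, our game is Hotelling's location game. Osborne and Pitchik [16] showed, under smoothness assumptions, that its symmetric equilibria approach the distribution of consumers. Similar conclusions hold for forecasting contests [17] and for finitely many locations [15]. Tarbush [20] found the limit law of market shares on a line. Most recently, Frongillo et al. [7] obtained convergence rates when every target has a unique best position and there are finitely many such positions. Fournier and Scarsini [6] bound the asymptotic price of anarchy by $2$ for pure equilibria with uniform consumers on a network.

In these limit theorems, each consumer has one favorite position and the players reproduce the distribution of favorites. In regression, a point is fitted by a continuum of predictors, and the distribution of labels usually cannot be reproduced. To our knowledge, the limit in this case had not been identified.

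Maximum likelihood over all mixtures goes back to Kiefer and Wolfowitz [11]. The condition $\mathbb E[q'/q]\le1$ is Lindsay's characterization of it [13], and also defines proportional fairness [10]. Distributions over teams against which no entrant wins more than a $1/N$ share are known in social choice as stable lotteries [4]. Our proofs adapt the classical semicontinuity argument for convex functionals of measures [8], and the perturbation of ties used in discontinuous games [18]. Euler's constant enters as it does in nearest-neighbor entropy estimation [12].

## 2 Problem formulation

We use the $N$-player environment of [1]:

1. A point $z=(x,y)$ is drawn from a distribution $\mathcal D$ over $\mathcal X\times\mathbb R$, where $\mathcal X$ is a standard Borel space. The marginal of $x$ is $\mathcal D_{\mathcal X}$.

2. Each player picks a predictor from a class $\mathcal H$, where $(h,x)\mapsto h(x)$ is measurable. A point is split evenly among the players whose predictions are closest to $y$. A player's payoff is her expected share.

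3. A *market* $M$ of size $N$ is a distribution over profiles $(h_1,\dots,h_N)$. It is *symmetric* if the predictors are i.i.d., possibly after conditioning on a common random signal. We write
$$R(z)=\min_i|h_i(x)-y|,\qquad V_N(z)=2N\,R(z).$$
Probabilities and expectations are over $z\sim\mathcal D$ and an independent profile drawn from $M$.

4. A market is an *$\epsilon$-equilibrium* if no player gains more than $\epsilon/N$ in expectation by switching to a fixed $h\in\mathcal H$.

5. The *entry value* of a market is
$$\beta_{\mathcal D}(M)=N\cdot\sup_{h\in\mathcal H}\Pr\big(|h(x)-y|<R(z)\big).$$
For a sample $\mathcal S$, we define $\beta_{\mathcal S}(M)$ in the same way, with $z$ uniform in $\mathcal S$.

Item 4 is the notion of coarse correlated equilibrium, so it includes all pure and mixed Nash equilibria. It also includes the play in a random round of a repeated game in which every player has average regret at most $\epsilon/N$.

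The entry value is $N$ times the best response payoff studied in [1]. *Every $\epsilon$-equilibrium has entry value at most $1+\epsilon$.* Indeed, some player earns at most $1/N$, and by switching to $h$ she wins every point with $|h(x)-y|<R(z)$. This is the only property of equilibria that our upper bounds use.

### 2.1 Mixtures and their likelihood

For a mixed strategy $\nu$, let $Q^\nu_x$ be the law of $h(x)$ when $h\sim\nu$. The *forecast* of a market is $Q^\nu$, where $\nu$ is the law of the predictor of a uniformly chosen player. Since $\mathcal H$ is arbitrary, we also allow limits. Recall that measures converge *vaguely* if their integrals converge for every $f\in C_0(\mathbb R)$.

**Definition 1.** *A mixture is a kernel $Q=(Q_x)_{x\in\mathcal X}$ of sub-probability measures on $\mathbb R$ such that, for some mixed strategies $\nu_j$, we have $Q^{\nu_j}_x\to Q_x$ vaguely for almost every $x$. Mixtures $Q^j$ converge to $Q$ if*
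$$\mathbb E\Big[u(x)\int f\,dQ^j_x\Big]\to\mathbb E\Big[u(x)\int f\,dQ_x\Big]$$
*for all bounded measurable $u$ and all $f\in C_0(\mathbb R)$.*

**Lemma 1.** *The set of mixtures is convex, and every sequence of mixtures has a subsequence that converges to a mixture.*

The *density* $q(x,\cdot)$ of a mixture $Q$ is the density of the absolutely continuous part of $Q_x$. By Lebesgue's differentiation theorem, it equals $\lim_{r\to0}Q_x(y-r,y+r)/2r$ for almost every $y$.

Except in Theorem 4, we assume that $y$ has a conditional density $p(x,\cdot)$. Using natural logarithms, define
$$\mathrm{KL}(Q)=\mathbb E\log\frac{p(z)}{q(z)}\in[0,\infty],\qquad \mathrm{OPT}=\inf_Q\mathrm{KL}(Q).$$
Along with the density, we assume $\mathrm{OPT}<\infty$. For example, this holds if $p$ is bounded, $\mathbb E\log(1+|y|)<\infty$ and $\mathcal H$ contains the constants: use a Cauchy distributed constant.

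**Definition 2.** *A maximum likelihood mixture is a mixture with $\mathrm{KL}(Q)=\mathrm{OPT}$.*

By strict concavity of the logarithm, all such mixtures have the same density $\mathcal D$-almost surely. We denote it by $q^*$.

## 3 Equilibrium and maximum likelihood

Throughout, $M_N$ is a market of size $N$, and limits are taken as $N\to\infty$. All proofs are in the appendix.

**Theorem 1.** *Suppose that $\limsup\beta_{\mathcal D}(M_N)\le c$ for some $0<c<\infty$, and let $Q$ be any limit point of the forecasts of $M_N$.*

1. *$\mathrm{KL}(Q)\le \mathrm{OPT}+\log(2c)$.*
2. *If the markets are symmetric, then $\mathrm{KL}(Q)\le\mathrm{OPT}+\log c$.*
3. *If the markets are symmetric and $c=1$, then $Q$ is a maximum likelihood mixture, and $2Nq^*(z)R(z)$ converges in law to an exponential variable of mean one.*

The case $c=1$ covers all sequences of $o(1)$-equilibria. Symmetric ones lose nothing in log-likelihood, and the others lose at most $\log 2$, which is one bit.

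The proof combines two lemmas. The first says that a market that is hard to enter leaves only small holes between its predictions, wherever an entrant can reach.

**Lemma 2.** *If $\limsup\beta_{\mathcal D}(M_N)\le c$ and $Q'$ is a mixture with $\mathrm{KL}(Q')<\infty$, then for every $T>0$,*
$$\limsup\ \mathbb E\min(q'V_N,T)\le c.$$

The second says that the holes must be large wherever the limit forecast is thin, whatever the fine structure of the strategies. Let $\varphi(s)=e^{-s}$ for symmetric markets, and $\varphi(s)=\max(1-s,0)$ otherwise.

**Lemma 3.** *Suppose that the forecasts converge to $Q$ along a subsequence, and let $w(z)$ be positive and finite almost surely. Then along this subsequence, for every $t>0$,*
$$\liminf\ \Pr(wV_N>t)\ge\mathbb E\,\varphi(tq/w).$$

The two choices of $\varphi$ have integrals $1$ and $1/2$, which accounts for the bit. Evenly spaced predictions deter entry twice as well as independent ones, so a market that spaces them evenly can waste half of them. This really happens.

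**Proposition 1.** *For every $\theta\in(\frac12,1)$ there are $\mathcal D$ and $\mathcal H$ with $\mathrm{OPT}=0$, and pure Nash equilibria for all large $N$, whose forecasts converge to a mixture with $\mathrm{KL}(Q)=\log(1/\theta)$.*

Next, we consider a fixed number of players. Suppose that the labels lie in $[0,1]$, and divide this interval into $B$ equal bins. Let $k_I(x)$ be the number of players whose prediction at $x$ lies in the interior of bin $I$. Anyone who sees the $N$ predictions can form the histogram
$$\hat q(x,y)=\frac{B\,(k_I(x)+4)}{N+4B}\qquad\text{for }y\in I.$$

**Theorem 2.** *Let $Q'$ be a mixture, and suppose that $\log p(x,\cdot)$ and $\log q'(x,\cdot)$ are $L$-Lipschitz on $(0,1)$ for every $x$, where $L>0$. With $B=\lceil\sqrt{LN/2}\,\rceil$, every symmetric market $M$ of size $N$ satisfies*
$$\mathbb E\log\frac{p}{\hat q}\le \mathrm{KL}(Q')+\log\beta_{\mathcal D}(M)+6\sqrt{\frac LN}+\frac4N .$$
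*For an arbitrary market, the bound holds with an additional $\log2$.*

Thus $O(L/\epsilon^2+1/\epsilon)$ players in symmetric equilibrium come within $\epsilon$ of every such mixture. This number depends neither on the dimension of the instances nor on the complexity of $\mathcal H$.

Finally, suppose that the players compete on a sample and do not know $\mathcal D$. The *pseudo-dimension* of $\mathcal H$ is the VC dimension of the sets $\{(x,t):h(x)>t\}$. We assume the usual measurability conditions of VC theory, which hold for linear predictors.

**Theorem 3.** *Let $\mathcal H$ have finite pseudo-dimension, and let $\mathcal S_N$ be an i.i.d. sample of size $m_N$, where $m_N/(N\log N)\to\infty$. With probability one, Theorem 1 holds for all sequences of markets with $\beta_{\mathcal S_N}$ in place of $\beta_{\mathcal D}$.*

The sample size is optimal up to the logarithmic factor. If $m_N=o(N)$, then $o(N)$ constant predictors can fit every sample point exactly, and $\beta_{\mathcal S_N}=0$ whatever the other players do.

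## 4 Existence and linear strategies

Following [1], the *linear class* has $\mathcal X\subset\mathbb R^{n-1}$, $\mathcal H=\mathbb R^n$ and $h(x)=h\cdot\bar x$, where $\bar x=(x,1)$. Pure equilibria need not exist under the closest-prediction rule [2]. Mixed ones are not automatic either, since payoffs are discontinuous and the strategy space is not compact.

Our argument also covers *compact classes with a free intercept*. These have the form $\{f_\omega+b:\omega\in\Omega,\ b\in\mathbb R\}$, where $\Omega$ is a compact metric space and $f_\omega(x)$ is continuous in $\omega$. An example is a fixed neural network with continuous activations, bounded weights and an unrestricted output bias.

**Theorem 4.** *Let $\mathcal H$ be the linear class or a compact class with a free intercept. For every $N\ge2$ and every distribution $\mathcal D$, there is a mixed strategy $\mu$ with $\beta_{\mathcal D}(\mu^N)\le1$. If $\Pr(h(x)=y)=0$ for every $h\in\mathcal H$, then $\mu$ can be chosen so that $(\mu,\dots,\mu)$ is an exact Nash equilibrium.*

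The first part applies to empirical distributions, and so provides markets for Theorem 3. For linear players, we can also identify the limit of the strategies themselves.

**Corollary 1.** *Let $\mathcal H$ be the linear class, and suppose that $\mathcal D_{\mathcal X}$ gives probability zero to every affine hyperplane. Let the markets $\mu_N^N$ satisfy the hypothesis of Theorem 1 with $c=1$. Then $(\mu_N)$ is tight, and every weak limit point $\mu$ satisfies $\mathrm{KL}(Q^\mu)=\mathrm{OPT}$.*

*In particular, suppose that $x$ has a positive density on $\mathbb R^{n-1}$ and $y=b\cdot\bar x$, where $b$ is independent of $x$ and has an absolutely continuous law $G$. Then $\mu_N\to G$ weakly. Both statements hold almost surely in the setting of Theorem 3.*

The second statement concerns the random coefficients model [3], in which each user has a private linear rule and reveals it at a single instance. The equilibrium strategy recovers the distribution of these hidden rules.

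## 5 The price of competition

A user cares about the error of the best prediction on offer. For labels in $[0,1]$, we cap this error at one and take its geometric mean:
$$\mathrm{Err}(M)=\exp\mathbb E\log\min(R,1).$$
Let $\mathrm{Err}^*_N$ be its infimum over all markets of size $N$, which is what $N$ cooperating experts can achieve. Let $\ell=\mathbb E\log p-\mathrm{OPT}$ be the optimal log-likelihood.

**Theorem 5.** *Suppose that the labels lie in $[0,1]$, that $p\le C$, and that some mixture has density at least $1/C$ on $\mathcal X\times[0,1]$. Let $\limsup\beta_{\mathcal D}(M_N)\le1$. Then*
$$\liminf 2N\,\mathrm{Err}^*_N\ge e^{-1-\ell},\qquad \limsup 2N\,\mathrm{Err}(M_N)\le 2e^{-1-\ell}.$$
*If the markets are symmetric, then $2N\,\mathrm{Err}(M_N)\to e^{-\gamma-\ell}$. Consequently, $\limsup \mathrm{Err}(M_N)/\mathrm{Err}^*_N$ is at most $2$ in general, and at most $e^{1-\gamma}$ for symmetric markets. Neither constant can be improved, even for exact Nash equilibria.*

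The assumption on mixtures holds whenever $\mathcal H$ contains the constants.

## 6 Discussion

Ben-Porat and Tennenholtz observed that a competing expert abandons the classical loss. We have shown that a population of such experts optimizes a different classical criterion, the likelihood. Their best response problem also gains a statistical meaning: for a large market, its value bounds how far the forecast is from the best mixture.

Several questions remain. We do not give an efficient algorithm for computing an equilibrium. We do not know whether the rate in Theorem 2 can be improved, or whether the logarithm in Theorem 3 is needed. It would also be interesting to identify the limit when labels have no density, and to determine whether pure equilibria of linear players can lose the full bit.

## A Omitted proofs from Section 2

**Proof of Lemma 1.** Let $(f_l)$ be dense in the unit ball of $C_0(\mathbb R)$. The sub-probability measures on $\mathbb R$ are vaguely compact, and $\sigma\mapsto(2^{-l}\int f_l\,d\sigma)_l$ is an affine homeomorphism from them onto a compact subset of $\ell^2$. Applying this map at each $x$ identifies kernels with elements of the Hilbert space $L^2(\mathcal D_{\mathcal X};\ell^2)$.

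The kernels $Q^\nu$ form a bounded convex set. Its norm closure is exactly the set of mixtures: bounded almost sure convergence implies norm convergence, and norm convergence implies almost sure convergence along a subsequence. A closed bounded convex subset of a Hilbert space is weakly sequentially compact. Weak convergence gives the convergence in Definition 1 for each $f_l$, and hence for all $f\in C_0(\mathbb R)$. $\square$

## B Omitted proofs from Section 3

Let $\lambda$ be the product of $\mathcal D_{\mathcal X}$ and Lebesgue measure, so that $d\mathcal D=p\,d\lambda$.

Every market $M$ of size $N$ and every mixture $Q'$ satisfy
$$N\,\mathbb E\,Q'_x(y-R,\,y+R)\le\beta_{\mathcal D}(M).\tag{1}$$
For $Q'=Q^\nu$, the expectation is the probability that an entrant playing $\nu$ wins outright, so (1) follows from the definition of $\beta_{\mathcal D}$. If $Q_x^{\nu_j}\to Q'_x$ vaguely, then $Q'_x(J)\le\liminf_j Q^{\nu_j}_x(J)$ for every open interval $J$. Fatou's lemma gives the general case.

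**Proof of Lemma 2.** Since $\mathrm{KL}(Q')<\infty$, we have $0<q'<\infty$ almost surely. Define
$$r_N(z)=\frac{T}{2Nq'(z)},\qquad \eta_N(z)=\min\Big\{1,\ \inf_{0<r\le r_N(z)}\frac{Q'_x(y-r,y+r)}{2r\,q'(z)}\Big\}.$$
By Lebesgue's differentiation theorem, $\eta_N\to1$ almost surely. Using the radius $\min(R,r_N)$ gives
$$N\,Q'_x(y-R,y+R)\ge\eta_N\min(q'V_N,T).$$
By (1), $\mathbb E\min(q'V_N,T)\le\beta_{\mathcal D}(M_N)+T\,\mathbb E(1-\eta_N)$. The last term tends to zero. $\square$

**Proof of Lemma 3.** We first show that for every measurable set $A$ of points and every $v>0$,
$$\liminf\Pr(z\in A,\ V_N>v)\ge\mathbb E[\mathbb 1_A\,\varphi(vq)].\tag{2}$$

Let $Q^N$ be the forecast of $M_N$. Put $r=v/2N$ and $s_N(z)=Q^N_x[y-r,y+r]/2r$. Given $z$, the expected number of predictions in $[y-r,y+r]$ is $vs_N(z)$, and $V_N>v$ exactly when there are none.

By the union bound, this event has probability at least $\max(1-vs_N,0)$. In a symmetric market, conditional independence and Jensen's inequality bound it below by $(1-vs_N/N)^N$. For $0\le s\le N$ we have $e^{-s}-(1-s/N)^N\le s^2e^{-s}/N\le1/N$. Hence in both cases
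$$\Pr(V_N>v\mid z)\ge\varphi(vs_N(z))-1/N.\tag{3}$$

Fix $K>0$ and let $F_N=\min(s_N,K)$. Pass to a subsequence along which the lower limit in (2) is attained and $F_N$ converges weak-$*$ in $L^\infty(\lambda)$ to some $F\ge0$.

We claim that $F\le q$ almost everywhere. Let $u\ge0$ be bounded, let $f\ge0$ be continuous with compact support, and let $f_r(a)$ be the average of $f$ over $[a-r,a+r]$. By Fubini's theorem,
$$\int u(x)f(y)F_N\,d\lambda\le\int u(x)f(y)s_N\,d\lambda=\mathbb E\Big[u(x)\int f_r\,dQ^N_x\Big].$$
Since $f_r\to f$ uniformly, we get $\int ufF\,d\lambda\le\mathbb E[u\int f\,dQ_x]$. Applying this to all $u$ and a countable dense family of $f$ shows that $F(x,y)\,dy\le Q_x(dy)$ for almost every $x$. The singular part of $Q_x$ is carried by a Lebesgue null set, so the claim follows.

The function $\varphi$ is nonnegative, nonincreasing and convex, with bounded right derivative $\varphi'$. Therefore
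$$\varphi(vs_N)\ge\varphi(vF_N)-\varphi(vK)\ge\varphi(vF)+v\varphi'(vF)(F_N-F)-\varphi(vK).$$
Integrate against $\mathbb 1_Ap\,d\lambda$. The term containing $F_N-F$ tends to zero by weak-$*$ convergence, and $\varphi(vF)\ge\varphi(vq)$. Together with (3), this proves (2) up to an error of $\varphi(vK)$. Letting $K\to\infty$ removes the error.

Now fix $a>1$ and let $A_k=\{a^k\le w<a^{k+1}\}$ for $k\in\mathbb Z$. On $A_k$, the event $V_N>ta^{-k}$ implies $wV_N>t$, and $ta^{-k}\le at/w$. By (2) and Fatou's lemma for sums,
$$\liminf\Pr(wV_N>t)\ge\sum_k\mathbb E[\mathbb 1_{A_k}\varphi(ta^{-k}q)]\ge\mathbb E\,\varphi(atq/w).$$
Letting $a\downarrow1$ completes the proof. $\square$

**Proof of Theorem 1.** Work along a subsequence whose forecasts converge to $Q$, and let $Q'$ be any mixture with $\mathrm{KL}(Q')<\infty$. Lemma 2, Fatou's lemma, and Lemma 3 with $w=q'$ give
$$c\ge\limsup\int_0^T\Pr(q'V_N>t)\,dt\ge\mathbb E\int_0^T\varphi(tq/q')\,dt .$$
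Letting $T\to\infty$ shows that $q>0$ almost surely and that
$$\mathbb E\Big[\frac{q'}{q}\Big]\cdot\int_0^\infty\varphi(s)\,ds\le c.$$
The integral is $1$ for symmetric markets and $1/2$ otherwise. By Jensen's inequality,
$$\mathrm{KL}(Q)=\mathrm{KL}(Q')+\mathbb E\log\frac{q'}q\le\mathrm{KL}(Q')+\log\mathbb E\frac{q'}{q}.$$
Taking the infimum over $Q'$ proves parts 1 and 2.

For part 3, every limit point is a maximum likelihood mixture by part 2, and so has density $q^*$. By Lemma 1, every subsequence has a further subsequence along which the forecasts converge and $q^*V_N$ converges in law to some $W$ with values in $[0,\infty]$. Lemma 3 with $w=q^*$ gives $\Pr(W\ge t)\ge e^{-t}$ for all $t>0$. Lemma 2 with $q'=q^*$ gives $\mathbb EW\le1$. Since $\int_0^\infty e^{-t}dt=1$, the variable $W$ is exponential with mean one. $\square$

**Proof of Proposition 1.** Let $x=(x_1,x_2)$, where $x_1,x_2,y$ are independent and uniform on $[0,1)$. Write $\{\cdot\}$ for the fractional part. The class consists of the following predictors, for $t\in[0,1)$:
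$$g_t(x)=\{t+x_2\},\qquad h_t(x)=\begin{cases}\{t+x_1\}/\theta&\text{if }\{t+x_1\}<\theta,\\ 3&\text{otherwise.}\end{cases}$$
Playing $g_t$ with uniform $t$ reproduces the distribution of the labels, so $\mathrm{OPT}=0$.

Consider the profile $(h_{j/N})_{j=0}^{N-1}$, where $\theta+2/N<1$. At each $x$, its predictions in $[0,1)$ form a shifted grid of spacing $1/(\theta N)$, and the prediction $3$ never wins. By symmetry, each player earns $1/N$. The forecasts converge to a mixture of density $\theta$ on $[0,1]$. It remains to check the deviations of a player.

If she switches to $g_t$, her prediction is uniform and independent of the others. With probability $1-O(1/N)$ it falls between two opponents at distance $1/(\theta N)$ from each other, and wins half of that gap. Otherwise it wins $O(1/N)$. She earns $1/(2\theta N)+O(N^{-2})$, which is less than $1/N$ for large $N$.

Suppose that she switches to $h_t$, where no opponent uses $t$. Let $d_-$ and $d_+$ be the circular distances from $t$ to the nearest opponents' parameters on either side, so that $d_-+d_+\le2/N$. Her prediction $a$ has density $\theta$ on $[0,1)$. Put $s=d_-/\theta$. To the left of $a$, she wins length $s/2$ if $a\ge s$, and length $a$ otherwise. This contributes
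$$\theta\Big((1-s)\frac s2+\frac{s^2}2\Big)=\frac{d_-}2 .$$
The right side similarly contributes $d_+/2$, so she earns at most $1/N$. If an opponent uses $t$, the same computation shows that the two of them split at most $3/(2N)$. $\square$

The proof of Theorem 2 uses a bound on spacings that holds for every distribution.

**Claim 1.** *Let $k$ points cut $[0,1]$ into gaps of lengths $g_0,\dots,g_k$. Then $\frac12\sum_jg_j^2\ge\frac1{2(k+1)}$. If the points are i.i.d., then $\mathbb E\,\frac12\sum_jg_j^2\ge\frac1{k+4}$.*

*Proof.* The first bound is the Cauchy–Schwarz inequality. For the second, let $\sigma$ be the common law. The set of $a\in[0,1-s]$ for which $(a,a+s)$ contains no point has measure $\sum_j\max(g_j-s,0)$. Integrating over $s$ gives
$$\mathbb E\,\frac12\sum_jg_j^2=\int_0^1\!\!\int_0^{1-s}\big(1-\sigma(a,a+s)\big)^k\,da\,ds .$$
We have $\int_0^{1-s}\sigma(a,a+s)\,da\le s$. By Jensen's inequality and the substitution $t=s/(1-s)$, the double integral is at least
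$$\int_0^{1/2}(1-s)\Big(1-\frac s{1-s}\Big)^kds=\int_0^1\frac{(1-t)^k}{(1+t)^3}\,dt\ge\int_0^1(1-t)^{k+3}dt=\frac1{k+4}.\qquad\square$$

**Proof of Theorem 2.** Fix $x$ and a bin $I$, and let $p_I$ and $q'_I$ be the infima of the two densities on its interior. The predictions inside $I$ cut it into gaps. For $y$ in a gap $(s,t)$ we have $R\ge\min(y-s,t-y)$, so
$$\int_s^tp(x,y)\,Q'_x(y-R,y+R)\,dy\ge p_Iq'_I\frac{(t-s)^2}2 .$$
In a symmetric market, condition on the signal and on the set of players who predict inside $I$. Their predictions are then i.i.d. By (1) and Claim 1, rescaled to length $1/B$,
$$\frac{\beta_{\mathcal D}(M)}N\ge\mathbb E\sum_I\frac{p_Iq'_I}{B^2(k_I+4)}.\tag{4}$$
On $I$ we have $pq'\le e^{2L/B}p_Iq'_I$. Hence
$$\mathbb E\frac{q'}{\hat q}\le e^{2L/B}(N+4B)\,\mathbb E\sum_I\frac{p_Iq'_I}{B^2(k_I+4)}\le e^{2L/B}\Big(1+\frac{4B}N\Big)\beta_{\mathcal D}(M).$$
Jensen's inequality gives
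$$\mathbb E\log\frac p{\hat q}\le\mathrm{KL}(Q')+\log\beta_{\mathcal D}(M)+\frac{2L}B+\frac{4B}N.$$
For the chosen $B$, the last two terms sum to at most $4\sqrt{2L/N}+4/N$. For an arbitrary market, the first part of Claim 1 gives (4) with its right side halved. $\square$

**Proof of Theorem 3.** The entry value is used in Theorem 1 only through Lemma 2. It suffices to have that lemma for integer $T$ and countably many mixtures: a sequence whose divergences tend to $\mathrm{OPT}$, together with one maximum likelihood mixture if there is any. So fix $Q'$ with $\mathrm{KL}(Q')<\infty$, fix positive integers $T$ and $K$, and let $\epsilon=T/K$.

For a profile $\boldsymbol h$ and $1\le k\le K$, define
$$r_k(z)=\frac{k\epsilon}{2Nq'(z)},\qquad A_k(\boldsymbol h)=\{z:R(z)>r_k(z)\},\qquad g_{\boldsymbol h}=\epsilon\sum_{k=1}^K\mathbb 1_{A_k(\boldsymbol h)} .$$
Then $\min(q'V_N,T)-\epsilon\le g_{\boldsymbol h}\le T$.

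*Uniform convergence.* Let $d\ge1$ bound the pseudo-dimension. Membership in $A_k(\boldsymbol h)$ is determined by the $2N$ tests $h_i(x)>y+r_k(z)$ and $h_i(x)\ge y-r_k(z)$. Each type of test has VC dimension at most $d$; for the second type, lower the thresholds of a shattered set slightly. By Sauer's lemma [19], the sets $A_k(\boldsymbol h)$ have at most $\Pi(m)=(em/d)^{2dN}$ traces on $m\ge d$ points.

The inequality of Vapnik and Chervonenkis [21] states that, for a sample $\mathcal S$ of size $m\ge2/\delta^2$,
$$\Pr\Big(\sup_{\boldsymbol h}\big|\mathcal S(A_k(\boldsymbol h))-\mathcal D(A_k(\boldsymbol h))\big|>\delta\Big)\le4\,\Pi(2m)\,e^{-m\delta^2/8}.$$
Our assumption implies $N\log m_N=o(m_N)$, so these bounds are summable over $N$ for every $\delta>0$. By the Borel–Cantelli lemma, almost surely
$$\sup_{\boldsymbol h}\big|\mathbb E_{\mathcal S_N}g_{\boldsymbol h}-\mathbb E_{\mathcal D}g_{\boldsymbol h}\big|\to0.\tag{5}$$

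*An entrant that does not depend on the sample.* For almost every $z$ and each $k$, we have $NQ'_x(y-r_k,y+r_k)\to k\epsilon$. For each $N$, choose $\nu_N$ far enough along the sequence that defines $Q'$. By lower semicontinuity on open intervals, we can ensure that the set
$$G_N=\{z: NQ^{\nu_N}_x(y-r_k,y+r_k)>(k-1)\epsilon\text{ for all }k\le K\}$$
satisfies $\mathcal D(G_N)\to1$. These sets are deterministic, so Hoeffding's inequality and the Borel–Cantelli lemma give $\mathcal S_N(G_N)\to1$ almost surely.

On $G_N$, every profile satisfies $NQ^{\nu_N}_x(y-R,y+R)\ge g_{\boldsymbol h}(z)-\epsilon$. Therefore every market satisfies
$$\mathbb E_{\boldsymbol h\sim M_N}\mathbb E_{\mathcal S_N}g_{\boldsymbol h}\le\beta_{\mathcal S_N}(M_N)+\epsilon+T\big(1-\mathcal S_N(G_N)\big).$$
With (5), this gives $\limsup\mathbb E\min(q'V_N,T)\le c+2\epsilon$. Intersecting over the countably many choices of $Q'$, $T$ and $K$ gives the required cases of Lemma 2. $\square$

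## C Omitted proofs from Section 4

**Proof of Theorem 4.** Let $\hat{\mathbb R}=\mathbb R\cup\{\infty\}$ be the one-point compactification, with a compatible metric $\rho$.

*Step 1: compactification.* We construct a compact metric space $\bar{\mathcal H}\supset\mathcal H$ of $\hat{\mathbb R}$-valued predictors with two properties:

- Convergence in $\bar{\mathcal H}$ implies convergence in $\mathcal D_{\mathcal X}$-probability.
- There is a Borel map $g\mapsto g^\flat\in\mathcal H$ such that $g^\flat(x)=g(x)$ for almost every $x$ with $g(x)\ne\infty$.

For a compact class with a free intercept, take $\Omega\times\hat{\mathbb R}$, and let $\flat$ replace the intercept $\infty$ by $0$.

For the linear class, take the closure under the metric $\mathbb E\,\rho(g(x),g'(x))$, identifying predictors that agree almost surely. Given a sequence $(h_j)$ in $\mathbb R^n$, choose a subsequence that maximizes the dimension of the subspace $E=\{u:h_j\cdot u\text{ converges in }\mathbb R\}$. For $u\notin E$ we have $|h_j\cdot u|\to\infty$, since otherwise a further subsequence would enlarge $E$. The subsequence thus converges pointwise to a function that is linear on $E$ and infinite elsewhere. Hence the closure is compact, and each of its elements $g$ agrees almost surely, where it is finite, with some $h\in\mathbb R^n$.

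To select such an $h$ measurably, put
$$w(x)=\frac1{(1+\|\bar x\|^2)(1+g(x)^2)},\qquad A=\mathbb E[w\,\bar x\bar x^{\top}],\qquad v=\mathbb E[w\,g(x)\,\bar x],$$
with $w=wg=0$ where $g=\infty$. Both $A$ and $v$ are continuous in $g$. So $g^\flat=A^+v$ is Borel, where $A^+$ is the pseudo-inverse. Since $v=Ah$, we have $A(g^\flat-h)=0$. Thus $\mathbb E[w\,((g^\flat-h)\cdot\bar x)^2]=0$, as required.

*Step 2: a limit of finite games.* For a distribution $\sigma$ on $\bar{\mathcal H}$, let $W(h,\sigma)$ be the probability that $h$ is strictly closer to $y$ than each of $N-1$ independent draws from $\sigma$.

Take finite sets $\mathcal H_1\subset\mathcal H_2\subset\cdots$ whose union is dense in the parameter space of $\mathcal H$. Every finite symmetric game has a symmetric mixed equilibrium [14]. Let $\mu_j$ be one for the game restricted to $\mathcal H_j$. Each player earns $1/N$, so $W(h,\mu_j)\le1/N$ for all $h\in\mathcal H_j$. Along a subsequence, $\mu_j\to\bar\mu$ weakly on $\bar{\mathcal H}$.

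By Fatou's lemma, $\Pr(|h(x)-y|<\min_i|g_i(x)-y|)$ is lower semicontinuous in $(g_1,\dots,g_{N-1})$. The portmanteau theorem gives $W(h,\bar\mu)\le1/N$ for $h\in\bigcup_j\mathcal H_j$. Since $W$ is also lower semicontinuous in $h$, this holds for every $h\in\mathcal H$.

Let $\mu$ be the image of $\bar\mu$ under $\flat$. This map almost surely does not increase any discrepancy, so
$$W(h,\mu)\le 1/N\quad\text{for all }h\in\mathcal H.\tag{6}$$
Adding an $N$-th opponent cannot help an entrant. Hence $\beta_{\mathcal D}(\mu^N)\le1$.

*Step 3: ties.* Let $\tau$ be the probability that $h$ ties with the best of $N-1$ draws from $\mu$. The payoff of $h$ is at most $W(h,\mu)+\tau/2$. Where $h$ wins outright, both $h+\delta$ and $h-\delta$ do so for small $\delta>0$. Where $h$ ties and $h(x)\ne y$, one of them wins outright for small $\delta$. If $\Pr(h(x)=y)=0$, then Fatou's lemma and (6) give
$$2W(h,\mu)+\tau\le\liminf_{\delta\downarrow0}\big(W(h+\delta,\mu)+W(h-\delta,\mu)\big)\le 2/N .$$
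So no deviation earns more than $1/N$, which is the payoff under $(\mu,\dots,\mu)$. $\square$

**Proof of Corollary 1.** Take any subsequence along which $\mu_N$ converges vaguely on $\mathbb R^n$ to a measure $\mu$, of mass $\alpha\le1$. For bounded $u$ and $f\in C_0(\mathbb R)$, the function $h\mapsto\mathbb E[u(x)f(h\cdot\bar x)]$ is continuous. It also vanishes at infinity: if $\|h_j\|\to\infty$ and $h_j/\|h_j\|\to e$, then $e\cdot\bar x\ne0$ almost surely. Hence the forecasts converge to $Q^\mu$.

By Theorem 1, or Theorem 3 in the empirical setting, $\mathrm{KL}(Q^\mu)=\mathrm{OPT}<\infty$. Thus $\alpha>0$ and
$$\mathrm{OPT}\le\mathrm{KL}(Q^{\mu/\alpha})=\mathrm{OPT}+\log\alpha.$$
So $\alpha=1$, which proves the first statement.

In the random coefficients model, $\mathrm{OPT}=\mathrm{KL}(Q^G)=0$. Therefore $Q^\mu_x=Q^G_x$ for almost every $x$. The characteristic functions of $\mu$ and $G$ agree at $t\bar x$ for these $x$ and all $t\in\mathbb R$. Such points are dense in $\mathbb R^n$, so $\mu=G$. $\square$

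## D Omitted proofs from Section 5

**Proof of Theorem 5.** Let $U_N=\min(V_N,2N)$, so that $\log(2N\,\mathrm{Err}(M_N))=\mathbb E\log U_N$. For a fixed positive $w$, the events $wU_N>t$ and $wV_N>t$ differ only when $2Nw\le t$, which has vanishing probability. So Lemmas 2 and 3 and part 3 of Theorem 1 hold with $U_N$ in place of $V_N$. Note also that $\log p$ is integrable, and hence so is $\log q'$ whenever $\mathrm{KL}(Q')<\infty$.

*Integrability.* For every profile and every $x$,
$$\mathrm{Leb}\{y:V_N\le v\}\le v.\tag{7}$$
Since $p\le C$, the negative parts of $\log U_N$ are uniformly integrable over all markets. Applying (1) to the mixture of density at least $1/C$ gives $\mathbb EU_N\le2C\beta_{\mathcal D}(M_N)$. So the positive parts are uniformly integrable when the entry values are bounded.

*Symmetric markets.* By part 3 of Theorem 1,
$$\mathbb E\log(q^*U_N)\to\int_0^\infty e^{-t}\log t\,dt=-\gamma .$$
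Since $\mathbb E\log q^*=\ell$, we get $\mathbb E\log U_N\to-\gamma-\ell$.

*Cooperating experts.* Take arbitrary markets. Pass to a subsequence that attains $\liminf\mathbb E\log U_N$ and whose forecasts converge to some $Q$. Lemma 3 with $w=q+\delta$ gives $\liminf\Pr(wU_N>t)\ge1-t$ for $0<t<1$. The negative parts are uniformly integrable, so
$$\liminf\mathbb E\log(wU_N)\ge\int_0^1\log t\,dt=-1 .$$
Since $\mathbb Eq\le C$, the quantity $\mathbb E\log(q+\delta)$ is finite. As $\delta\downarrow0$, it decreases to $\mathbb E\log q\le\ell$. Hence $\liminf\mathbb E\log U_N\ge-1-\ell$.

*General markets.* Fix $T\ge2$ and set
$$\Psi(s)=\log\min(s,T)-\min(s,T),\qquad\kappa=\log2-2.$$
We have $\Psi\le\kappa+1$ everywhere and $\Psi\le\kappa$ on $[2,\infty)$. For $s\le T$, the average of $\Psi$ over $[0,s]$ is $\log s-1-s/2\le\kappa$. So this average is at most $\kappa$ for every $s>0$. We claim that, whenever $\log w$ is integrable,
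$$\limsup\mathbb E\,\Psi(wU_N)\le\kappa.\tag{8}$$

First suppose that $1/K\le w\le K$ and that $w(x,\cdot)$ is constant on the bins of a fixed dyadic partition. For large $N$ we have $\Psi(wU_N)=\Psi(wV_N)$. Fix $x$, a profile and a bin $I$, and cut $I$ at the predictions. On a gap between two predictions, $wV_N$ is uniform on some interval $[0,s]$ when $y$ is uniform. On the at most two end gaps, $wV_N\ge2$ except within distance $K/N$ of their endpoints. Therefore
$$\int_I\Psi(wV_N)\,dy\le\kappa|I|+4K/N .$$
This proves (8) with $p$ replaced by its bin averages over any finer dyadic partition. These averages converge to $p$ in $L^2(\lambda)$. By (7), the functions $\Psi(wV_N)$ are bounded in $L^2(\lambda)$ on $\mathcal X\times[0,1]$. So (8) holds for $p$ itself.

For general $w$, approximate $\log w$ in $L^1(\mathcal D)$ by bounded functions that are constant in $y$ on dyadic bins. Since $u\mapsto\Psi(e^u)$ is $T$-Lipschitz, (8) follows.

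Now take $w=q'$ with $\mathrm{KL}(Q')<\infty$. Adding Lemma 2 to (8) gives
$$\limsup\mathbb E\log\min(q'U_N,T)\le\kappa+1=\log2-1.$$
Uniform integrability lets us send $T\to\infty$. Optimizing over $Q'$ yields $\limsup\mathbb E\log U_N\le\log2-1-\ell$.

*Tightness.* For uniform labels, a grid of spacing $s$ across $[0,1]$ has $\mathrm{Err}=(1+o(1))\,s/(2e)$ as $s\to0$. In Proposition 1 the equilibrium has spacing $1/(\theta N)$, while the profile $(g_{j/N})_j$ has spacing $1/N$. The ratio tends to $1/\theta$, which can be arbitrarily close to $2$.

For the symmetric bound, take the linear class with uniform labels independent of $x$, so that $\ell=0$. Symmetric Nash equilibria exist by Theorem 4 and satisfy $2N\,\mathrm{Err}\to e^{-\gamma}$. A grid of $N$ constant predictors gives $2N\,\mathrm{Err}\to e^{-1}$. $\square$
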